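# Capacity Constrained Influence Maximization Beyond 1 − 1/e in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In capacity constrained influence maximization (CIM), each of $d$ initial adopters invites at most $k$ friends, and the goal is to maximize the spread of the invited users. Zhang et al., who posed the problem, gave a $(1/2-\epsilon)$-approximation. Later work reached $1-1/e-\epsilon$, which is optimal on directed networks unless P = NP. We show that this barrier disappears on undirected networks under the independent cascade model. Our algorithm RR-Match attains the ratio $1-\frac{40}{41e}-\epsilon$, where $1-\frac{40}{41e}>0.641$, for all $k$ and $d$. Its running time depends near-linearly on the network size, in the same sense as that of Zhang et al. The ratio extends in polynomial time to any matroid constraint. The algorithm rounds a concave relaxation and also solves a bipartite matching problem. A three-point inequality for bond percolation shows that the matching is nearly optimal whenever the rounding is close to its worst case.

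## 1 INTRODUCTION

Influence maximization (IM) asks for $k$ seed users from whom a cascade reaches as many users as possible [15]. Motivated by incentive events in online games, Zhang et al. [21] introduced a variant in which seeds must be invited. A set $A$ of $d$ active participants (APs) is given, and each AP may invite at most $k$ of its friends. Their main result is RR-OPIM+, a $(1/2-\epsilon)$-approximation based on reverse-reachable (RR) sets. Huang et al. [13] subsequently obtained $1-1/e-\epsilon$ for IM with a matroid constraint, which covers CIM.

On general networks this ratio cannot be improved. CIM with one AP contains IM [21], and beating $1-1/e$ by a constant is NP-hard for IM under the independent cascade (IC) model [8, 15]. However, the hard instances are directed, whereas the friendships that motivate CIM are mutual. For plain IM on undirected networks, Khanna and Lucier [16] proved that greedy selection achieves $1-1/e+c$ for some constant $c>0$. This result does not carry over to CIM, where greedy selection can be stuck at $1/2$ even on undirected networks (Section 3.1). To our knowledge, no ratio above $1-1/e$ was known for CIM on such networks.

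We obtain such a ratio for the IC model with arbitrary symmetric edge probabilities. For asymmetric probabilities, including degree-normalized ones, and for the linear threshold (LT) model, our algorithm gives only the known ratio $1-1/e-\epsilon$.

Our contributions are as follows.

- We prove a percolation inequality showing that two users whom a cascade tends to reach together are also likely to be connected to each other. (Section 3)
- We design RR-Match, whose ratio on undirected networks is $0.641-\epsilon$, compared with $1/2-\epsilon$ in [21] and $1-1/e-\epsilon\approx0.632-\epsilon$ in [13]. (Section 4 and Theorem 5.1)
- We give a scalable implementation and extend the ratio to all matroids. (Theorem 5.2 and Corollary 5.3)

All proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 The CIM Problem

Let $G=(V,E)$ have $n$ nodes and $m$ edges, and let $A\subset V$ be the set of $d$ APs. Diffusion takes place in the subgraph $P=(V_p,E_p)$ induced by $V\setminus A$, which has $n_p$ nodes and $m_p$ edges. The *spread* $\sigma(S)$ is the expected number of nodes of $P$ activated by $S$, including $S$ itself.

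The *candidates* of an AP $u$ form the set $C_u$ of its out-neighbors in $V_p$. We discard APs without candidates, assume that at least one remains, and write $\mathcal C=\{(u,v):v\in C_u\}$.

**Problem 1 (CIM [21]).** A set $S=\bigcup_{u\in A}S_u$ is *feasible* if $S_u\subseteq C_u$ and $|S_u|\le k$ for all $u$. Find a feasible set of maximum spread.

We fix an optimal set $O$ and put $\mathrm{OPT}=\sigma(O)\ge1$. We also assign each $o\in O$ to one AP that has $o$ as a candidate, with at most $k$ seeds per AP. Let $v^*$ be a node of $P$ with the largest spread.

### 2.2 Diffusion and RR Sets

An instance is *symmetric* if the model is IC and $p_{u,v}=p_{v,u}$ for all $u,v\in V_p$. We then regard $P$ as undirected and omit edges of probability zero. In this case IC is equivalent to bond percolation [15, 16]. Each edge $e$ is *open* independently with probability $p_e$, and $S$ activates the open components, or *clusters*, that it meets.

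An outcome of all edges is a *configuration*. We write $u\leftrightarrow v$ if $u$ and $v$ lie in one cluster, and put $\tau(u,v)=\Pr[u\leftrightarrow v]$.

Let $R$ be a random RR set of $P$ [3]. In a symmetric instance, $R$ is the cluster of a uniformly random node. For a function $\varphi$ of $R$, define
$$\mu[\varphi]=n_p\,\mathbb E[\varphi(R)].$$
Under both IC and LT, $\sigma(S)=\mu[\mathbf 1\{R\cap S\ne\emptyset\}]$, and generating $R$ takes expected time $O(1+m_p\,\sigma(\{v^*\})/n_p)$ [3, 20]. Throughout, $b=|R\cap O|$, so that $\mathrm{OPT}=\mu[\mathbf 1\{b\ge1\}]$.

### 2.3 Correlation Inequalities

Harris's inequality [11] states that two increasing events, or two decreasing events, are positively correlated under a product measure. We also use the following conditional version.

**Proposition 2.1 (van den Berg, Häggström and Kahn [2]).** *Consider bond percolation on a finite graph, a node $a$, and a node set $X$ not containing $a$. Conditionally on $a\not\leftrightarrow X$, any two increasing functions of the cluster of $a$ are positively correlated.*

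Suppose all edge probabilities are below 1, and let $D$ be the event that the nodes of $X\cup\{a\}$ lie in pairwise distinct clusters. Then for every node $v$,
$$\Pr[v\leftrightarrow a\mid a\not\leftrightarrow X]\le\Pr[v\leftrightarrow a\mid D]. \tag{1}$$
Indeed, suppose the cluster of $a$ is $K$, with $K\cap X=\emptyset$. The conditional probability of $D$ is the probability that the nodes of $X$ are pairwise disconnected once $K$ is deleted. This increases with $K$, so Proposition 2.1 applies. Inequality (1) is also a case of [17, Lemma 1].

## 3 THE STRUCTURE OF UNDIRECTED DIFFUSION

### 3.1 Motivating Insights

Two examples show why the existing methods stop short. In both, $k=1$ and all edges of $P$ have probability 1.

First, let $P$ have two components of sizes $j+1$ and $j$. The first AP has a candidate in each component, and the second AP has one only in the larger component. Greedy selection may give the larger component to the first AP, which yields the ratio $(j+1)/(2j+1)$.

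Second, let $P$ have $d$ components of equal size, and let every AP have a candidate in each. The uniform fractional solution is optimal for the usual concave relaxations. Rounding it independently covers a fraction $1-(1-1/d)^d$ of the nodes in expectation.

Both examples are solved exactly by matching APs to components. A general network has no fixed components, so we need to find a substitute for them.

### 3.2 Two Inequalities

**Lemma 3.1.** *Consider bond percolation on a finite multigraph with distinct nodes $v_1,v_2,v_3$. Let $I_j$ be the probability that $v_j$ is connected to neither of the other two. Let $U$ be the probability that the three nodes lie in distinct clusters. Then*
$$U^3\le I_1\,(I_2I_3)^{3/2}.$$

We apply Lemma 3.1 in the middle of a search. Attach a new node, the *root*, to one node of $P$. A *state* is a node set $F$ containing the root, together with a product measure on the edges, such that:

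- $F$ is connected by edges of probability 1;
- every edge not touching $F$ has its original probability.

In a state, $R$ denotes the cluster of the root with the root removed. The quantity $\tau$ always refers to the original network $P$.

**Lemma 3.2.** *In any state, let $o\neq z$ be nodes of $P$. Let $\iota$ be the probability that neither lies in $R$, and let $\rho$ be the probability that exactly one does. If $0<\iota<1$, then*
$$1-\tau(o,z)\le\frac{\rho}{2(\iota^{2/3}-\iota)}.$$

The second inequality limits collisions between optimal seeds. It is a consequence of Lemma 2 of Kozma and Nitzan [17], and we include the proof. Put $\pi_o=\Pr[o\not\leftrightarrow O\setminus\{o\}]$.

**Lemma 3.3.** *In a symmetric instance,*
$$\sum_{o\in O}(1-\pi_o)\,\mu[\mathbf 1\{R\cap O=\{o\}\}]\le\mu[\mathbf 1\{b\ge2\}].$$

## 4 THE RR-MATCH ALGORITHM

### 4.1 Main Idea

RR-Match computes two solutions. The first rounds a fractional solution $x$. Its ratio is close to $1-1/e$ only if two conditions hold. Almost all RR sets that meet $O$ must contain exactly one optimal seed, and the $x$-mass of an RR set must predict whether it meets $O$.

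The second solution exploits these conditions. We generate an RR set gradually and pause when the predicted probability of meeting $O$ reaches $1/2$. At that moment, a single optimal seed $o$ accounts for most of this probability. We do not know $o$, but we can find a node $z$ whose presence in the RR set agrees with the prediction about as well as that of $o$. By Lemma 3.2, $z$ and $o$ are likely to be connected. We label the RR set by the cluster of $z$ in one fixed random configuration, and then match APs to labels.

In this section, $0<\eta\le1/9$, and we are given a number $L$ with $1\le L\le\mathrm{OPT}$. Set
$$N=\left\lceil \eta^{-2}\,(n_p/L)\,kd\ln n\right\rceil .$$

### 4.2 The Fractional Solution

Algorithm 1 applies multiplicative weights [1] to the concave relaxation $\mu[1-e^{-x(R)}]$. Relaxations of this kind appear in [7, 14]. For weights $w_v>0$, define
$$W_u=\sum_{v\in C_u}w_v,\qquad x_v=\sum_{u:\,v\in C_u}\frac{k\,w_v}{W_u},\qquad y=x(R)=\sum_{v\in R}x_v .$$

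**Algorithm 1: Round**

1. Set all $w_v=1$, and draw $J$ uniformly from $\{1,\dots,N\}$.
2. Repeat $J-1$ times: draw an RR set $R$, compute $y$, and multiply $w_v$ by $1+\eta e^{-y}$ for every candidate $v\in R$.
3. Each AP $u$ draws $k$ candidates independently, choosing $v\in C_u$ with probability $w_v/W_u$.
4. Return $x$ and the set $S_1$ of all drawn candidates.

From now on, $y$ refers to the returned vector $x$. Define the *slack* by
$$s(b,y)=1-e^{-y}+(b-y)e^{-y}-(1-1/e)\,\mathbf 1\{b\ge1\},\qquad \Delta=\mathbb E_x\,\mu[s(b,y)].$$

**Lemma 4.1.** *Under IC or LT, $\mu[1-e^{-y}]\le\mathrm{OPT}$ for every outcome of $x$, and*
$$\mathbb E\,\sigma(S_1)\ge(1-1/e-3\eta)\,\mathrm{OPT}+\Delta .$$

Our prediction of whether $R$ meets $O$ is
$$h=h(R)=\min\left\{1,\ \frac{1-(1+y)e^{-y}}{0.15}\right\}.$$
This is an increasing function of $R$, and $h(\emptyset)=0$. The slack pays both for wrong predictions and for overlaps between optimal seeds.

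**Lemma 4.2.** *For all integers $b\ge0$ and reals $y\ge0$,*
$$40\,s(b,y)\ge6\,|\mathbf 1\{b\ge1\}-h|+9\cdot\mathbf 1\{b\ge2\}.$$

### 4.3 The Matching Solution

For the rest of this section the instance is symmetric. In a state, the *error* of a node $v\in V_p$ is
$$\mathrm{err}(v)=\mathbb E\,|\mathbf 1\{v\in R\}-h|.$$

**Estimating during a search.** We sample $r$ independent *reference configurations* $\omega_1,\dots,\omega_r$ of $P$. Suppose a search is about to examine an edge $e$, and let $j\in\{0,1\}$. In each reference, overwrite the examined edges by their observed values, and give $e$ the value $j$, where 1 means open. Let $M_j$ be the resulting average of $h$ over the references. Let $E_j(v)$ be the corresponding average of $|\mathbf 1\{v\in R\}-h|$.

**Algorithm 2: Probe**

1. Join the root to a uniformly random node of $P$ by an edge of probability $1/2$. Throughout, $F$ is the set of nodes joined to the root by examined open edges.
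2. While some unexamined edge touches $F$, take the first such edge $e$ in a fixed order, and compute $M_0$ and $M_1$.
   - If $M_1<1/2$, open $e$ with probability $p_e$ and close it otherwise.
   - If $M_1\ge1/2$, let $p'$ be the least number in $[p_e,1]$ with $(1-p')M_0+p'M_1\ge1/2$. With probability $p_e/p'$, *pause* and go to Step 4. Otherwise close $e$.
3. Return $R=F\setminus\{\text{root}\}$ without a center.
4. Choose the *center* $z\in V_p$ to minimize $(1-p')E_0(z)+p'E_1(z)$. Open $e$ with probability $p'$, finish the search with the original probabilities, and return $(R,z)$.

Every edge is opened with its original probability. Hence, for any references, $R$ is empty with probability $1/2$ and is an ordinary RR set otherwise. Given the history at a pause, the remaining randomness is described by a state in which $e$ has probability $p'$.

Call a pause *accurate* if all values $M_j$ computed so far, and all values $E_j(v)$ at the pause, are within $\eta$ of the exact expectations that they estimate.

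**Lemma 4.3.** *For a suitable $r=O(\eta^{-2}\log(n/\eta))$ and every fixed $x$, the following hold.*

1. *An inaccurate pause has probability at most $\eta/(2n_p)$, over the references and the probe.*
2. *In the state of an accurate pause, $|\mathbb E h-1/2|\le\eta$ and $\mathrm{err}(z)\le\min_v\mathrm{err}(v)+2\eta$.*
3. *An accurate pause has probability at most $20\,\mathrm{OPT}/(2n_p)$.*
4. *If the probe does not pause, then $h(R)<1/2$.*

The next lemma is the central step. It shows that the center is likely to be connected to the optimal seed that covers $R$.

**Lemma 4.4.** *In the state of an accurate pause, put $\epsilon_1=\mathbb E|\mathbf 1\{b\ge1\}-h|+\eta$ and $\epsilon_2=\Pr[b\ge2]$. Then*
$$\sum_{o\in O}\Pr[R\cap O=\{o\}]\,\tau(o,z)\ge\Pr[b\ge1]-6\epsilon_1-8\epsilon_2 .$$

**Algorithm 3: Match**

1. Sample the references and one further independent configuration $\omega_0$ of $P$.
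2. Run Probe $N$ times. If a probe has a center $z$, its *label* is the cluster of $z$ in $\omega_0$.
3. Let $c(v,\ell)$ be the number of probes with label $\ell$ whose set $R$ contains $v$.
4. Give each AP $u$ exactly $\min\{k,|C_u|\}$ *slots*. Join each slot of $u$ to each label $\ell$ by an edge of weight $\max_{v\in C_u}c(v,\ell)$.
5. Find a matching of at least $1-\eta$ times the maximum weight. Return the set $S_2$ containing a maximizing candidate for each matched edge.

The set $S_2$ is feasible. Each probe has at most one label, so $S_2$ meets at least as many sampled sets as the weight of the matching.

**Lemma 4.5.** $\mathbb E\,\sigma(S_2)\ge(1-125\eta)\,\mathrm{OPT}-40\Delta$.

## 5 SCALABLE IMPLEMENTATION

**Computing $L$.** We run RR-OPIM+ [21] with error parameter $1/4$. We then estimate the spread of its output to relative error $1/2$ by the stopping rule of Dagum et al. [5]. Let $L$ be the larger of 1 and half this estimate. We allow these two steps a total failure probability of $\delta/(3n)$. If they succeed, then $\mathrm{OPT}/16\le L\le\mathrm{OPT}$.

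**Maintaining the estimates.** We store each reference in the dynamic connectivity structure of Holm et al. [12], which takes $O(\log^2n)$ amortized time per operation. Its spanning trees also maintain the total $x$-mass of each component. Examining an edge then costs $O(r)$ operations. All changes are undone at the end of each probe.

**Putting it together.** RR-Match sets $\eta=\epsilon/9$ and computes $L$. It performs $\lceil\eta^{-1}\ln(3/\delta)\rceil$ independent rounds, each consisting of Algorithm 1 followed by Algorithm 3. Algorithm 3 is skipped if the instance is not symmetric. Finally, it evaluates all resulting sets on $O(\eta^{-2}(n_p/L)\log(2/(\eta\delta)))$ fresh RR sets and returns the best one.

**Theorem 5.1.** *Let $\epsilon,\delta\in(0,1)$. On every symmetric instance of CIM, with probability at least $1-\delta$, RR-Match returns a feasible set $S$ with*
$$\sigma(S)\ge\Big(1-\frac{40}{41e}-\epsilon\Big)\mathrm{OPT}\ge(0.641-\epsilon)\,\mathrm{OPT}.$$
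*On every other IC or LT instance, the same holds with ratio $1-1/e-\epsilon$.*

**Theorem 5.2.** *With unit-cost arithmetic, the expected running time of RR-Match is*
$$\left(n+m+kd\Big(n_p+|\mathcal C|+m_p\frac{\sigma(\{v^*\})}{\mathrm{OPT}}\Big)\right)\cdot\mathrm{poly}\Big(\frac1\epsilon,\log n,\log\frac1\delta\Big).$$

For constant $\epsilon$, this is the bound of [21, Theorem 5.5] up to logarithmic factors, the time to read the input, and the term $|\mathcal C|\le m$. The approximation argument does not depend on the form of the capacity constraint.

**Corollary 5.3.** *Consider maximizing $\sigma$ in a symmetric IC network over the independent sets of a matroid given by an oracle. A $(1-\frac{40}{41e}-\epsilon)$-approximation can be found with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

## 6 ADDITIONAL RELATED WORKS

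The ratio $1-1/e$ for monotone submodular maximization over a matroid is due to Calinescu et al. [4]. Feige and Vondrák [9] exceeded it for submodular welfare with demand queries, also by exploiting structure in the instances where standard rounding is tight. Recent work [19, 22] removes the seed budget from the running time of IM, for a cardinality constraint and ratio $1-1/e-\epsilon$.

The closest result to ours is that of Khanna and Lucier [16], from whom we take the idea that correlated activation in an undirected network forces connectivity. Schoenebeck et al. [18] showed that the resulting constant gain of greedy selection does not occur under LT.

Lemma 3.1 belongs to a line of three-point percolation inequalities. Gladkov [10, Theorem 1.3] proved a qualitative form of the implication that we need, whereas our analysis requires a bound linear in $\rho$. A related cubic inequality, also proved by induction on edges and convexity, appears in [24, Lemma 3].

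## 7 CONCLUSIONS

Under the IC model, CIM on undirected networks can be approximated strictly better than on directed networks, unless P = NP. RR-Match achieves the ratio $0.641-\epsilon$ with a near-linear dependence on the network size. We have not optimized the constant or evaluated the algorithm experimentally. The optimal ratio for symmetric instances remains open.

## A APPENDIX

### A.1 Proofs

**Proof of Lemma 3.1.** By continuity, assume that all edge probabilities are below 1, so that $U>0$. Ignore loops. We prove $\psi:=U^3/(I_2I_3)^{3/2}\le I_1$ by induction on the number of edges. If $v_1$ has no incident edge, then $I_1=1$ and $U=I_2=I_3$, so equality holds.

Otherwise, take an edge $e=\{v_1,v\}$ and treat its probability $p$ as a variable. The case $p=0$ amounts to deleting $e$, so $\psi(0)\le I_1(0)$ by induction.

Suppose $v=v_2$. Then $U$, $I_1$ and $I_2$ are proportional to $1-p$, while $I_3$ is constant. Hence $\psi(p)=(1-p)^{3/2}\psi(0)\le I_1(p)$. The case $v=v_3$ is the same.

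Suppose $v\notin\{v_2,v_3\}$. The case $p=1$ amounts to contracting $e$, so $\psi(1)\le I_1(1)$ by induction. Since $I_1$ is affine in $p$, it suffices to show that $\psi$ is convex.

Let $\Pr_0$ be the measure with $e$ deleted. Let $D_j$ and $D$ be the events defining $I_j$ and $U$. Put
$$a_j=\Pr\nolimits_0[v\leftrightarrow v_j\mid D_j]\quad(j=2,3),\qquad a=\Pr\nolimits_0[v\leftrightarrow v_2\mid D]+\Pr\nolimits_0[v\leftrightarrow v_3\mid D].$$
For $j=2,3$, opening $e$ destroys $D_j$ exactly when $v\leftrightarrow v_j$. It destroys $D$ exactly when $v\leftrightarrow v_2$ or $v\leftrightarrow v_3$. Thus
$$I_j(p)=I_j(0)(1-pa_j),\qquad U(p)=U(0)(1-pa).$$
We have $a<1$ because $U(1)>0$, and $a\ge a_2+a_3$ by (1).

Set $X=a/(1-pa)$, $Y_j=a_j/(1-pa_j)$ and $Y=Y_2+Y_3$. Then $X\ge Y\ge0$, and
$$(\ln\psi)'=-3X+\tfrac32Y,\qquad(\ln\psi)''=-3X^2+\tfrac32(Y_2^2+Y_3^2)\ge-3X^2+\tfrac34Y^2 .$$
Therefore
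$$\frac{\psi''}{\psi}\ge\Big(3X-\tfrac32Y\Big)^2-3X^2+\tfrac34Y^2=3(X-Y)(2X-Y)\ge0.\qquad\square$$

**Proof of Lemma 3.2.** Since $\iota>0$, neither $o$ nor $z$ lies in $F$. Contract $F$ to a node $v_1$, and apply Lemma 3.1 with $v_2=o$ and $v_3=z$. Here $I_1=\iota$ and $I_2+I_3=2U+\rho$. By the AM–GM inequality, $U^3\le\iota\,(U+\rho/2)^3$, which rearranges to
$$U\le\frac{\rho}{2(\iota^{-1/3}-1)}.$$

The event defining $U$ is the intersection of two decreasing events. The first is that neither $o$ nor $z$ lies in $R$. The second is that no open path avoiding $F$ joins $o$ to $z$. The second has probability at least $1-\tau(o,z)$, because edges not touching $F$ have their original probabilities. Harris's inequality gives $U\ge\iota\,(1-\tau(o,z))$, and the lemma follows. □

**Proof of Lemma 3.3.** By continuity, assume that all edge probabilities are below 1. Let $D$ be the event that the nodes of $O$ lie in distinct clusters. For each $t\in V_p$, inequality (1) and then Harris's inequality give
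$$\sum_{o\in O}\Pr[t\leftrightarrow o\mid o\not\leftrightarrow O\setminus\{o\}]\le\sum_{o\in O}\Pr[t\leftrightarrow o\mid D]=\Pr[t\leftrightarrow O\mid D]\le\Pr[t\leftrightarrow O].$$
Write $\mu_o=\mu[\mathbf 1\{R\cap O=\{o\}\}]$. Summing over $t$ yields $\sum_o\mu_o/\pi_o\le\mathrm{OPT}$. Hence
$$\sum_o(1-\pi_o)\mu_o\le\sum_o\Big(\frac1{\pi_o}-1\Big)\mu_o\le\mathrm{OPT}-\mu[\mathbf 1\{b=1\}]=\mu[\mathbf 1\{b\ge2\}].\qquad\square$$

**Proof of Lemma 4.1.** Given the final weights, $S_1$ misses a fixed set $R$ with probability
$$\prod_{u\in A}\Big(1-\sum_{v\in R\cap C_u}\frac{w_v}{W_u}\Big)^k\le e^{-y}.$$
Therefore
$$\mu[1-e^{-y}]\le\mathbb E[\sigma(S_1)\mid x]\le\mathrm{OPT}. \tag{2}$$

Imagine performing all $N$ updates. Let $R_i$, $w^i$, $W_u^i$, $y_i$ and $b_i$ be the quantities used in update $i$, and put $g_i(v)=e^{-y_i}\mathbf 1\{v\in R_i\}\in[0,1]$. If $o\in O$ is assigned to $u$, then
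$$\ln(1+\eta)\sum_ig_i(o)\le\ln w_o^{N+1}\le\ln W_u^{N+1}\le\ln n+\eta\sum_i\sum_{v\in C_u}\frac{w^i_v}{W^i_u}\,g_i(v).$$
Sum over $o\in O$, using that each AP has at most $k$ assigned seeds and that $\eta/\ln(1+\eta)\le1+\eta$. This gives
$$\sum_ib_ie^{-y_i}\le(1+\eta)\Big(\sum_iy_ie^{-y_i}+\frac{kd\ln n}{\eta}\Big).$$

The set $R_i$ is independent of $w^i$, and the algorithm returns the vector defined by $w^J$ for a uniform $J$. Take expectations and multiply by $n_p/N$. By (2), $\mu[ye^{-y}]\le\mu[1-e^{-y}]\le\mathrm{OPT}$, so
$$\mathbb E_x\,\mu[(b-y)e^{-y}]\le\eta\,\mathrm{OPT}+(1+\eta)\eta L\le3\eta\,\mathrm{OPT}. \tag{3}$$
By the definition of $s$,
$$\mu[1-e^{-y}]=(1-1/e)\,\mathrm{OPT}+\mu[s(b,y)]-\mu[(b-y)e^{-y}].$$
Combining this identity with (2) and (3) proves the lemma. □

**Proof of Lemma 4.2.** We must show that $s(b,y)\ge0.15\,|\mathbf 1\{b\ge1\}-h|+0.225\cdot\mathbf 1\{b\ge2\}$.

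For $b=0$, we have $s(0,y)=1-(1+y)e^{-y}\ge0.15\,h$.

For $b=1$, we have $s(1,y)=1/e-ye^{-y}\ge0$, and
$$s(0,y)+s(1,y)=1+1/e-(1+2y)e^{-y}\ge1+1/e-2e^{-1/2}>0.15 .$$
Hence $s(1,y)\ge\max\{0,\,0.15-s(0,y)\}=0.15\,(1-h)$.

For $b\ge2$, we have $s(b,y)\ge s(1,y)+e^{-y}$. If $y\le1$, the claim follows from the previous case and $e^{-y}>0.225$. If $y>1$, then $s(0,y)\ge1-2/e>0.15$, so $h=1$. In that case
$$s(b,y)\ge1/e+(1-y)e^{-y}\ge1/e-e^{-2}>0.225.\qquad\square$$

**Proof of Lemma 4.3.** (1) Give each edge an independent uniform variable $u_e\in[0,1]$, and declare it open if $u_e\le p_e$. Implement the decision to pause by the test $u_e\le p_e/p'$. If the test fails, $e$ is closed. If it succeeds, $e$ is open with conditional probability $p'$. This reproduces Algorithm 2.

Under this coupling, the probe follows the ordinary search of a configuration that is independent of the references. Condition on that configuration and on the starting node. The search has at most $m_p+1$ steps, each with $2(n_p+1)$ possible estimates. Each estimate is an average of $r$ independent $[0,1]$-valued variables with the correct mean. Hoeffding's inequality and a union bound prove the claim.

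(2) The bound on $\mathrm{err}(z)$ follows from accuracy and the choice of $z$. Accuracy also gives $\mathbb Eh\ge1/2-\eta$.

If $p'>p_e$, the estimate of $\mathbb Eh$ equals $1/2$, so $\mathbb Eh\le1/2+\eta$. If $p'=p_e$, the state is the one in which the current step began. For the first step, $\mathbb Eh\le1/2$ because $R$ is empty with probability $1/2$.

For later steps, observe that *every step without a pause leads to a state whose estimate is below $1/2$*. Either $M_0\le M_1<1/2$, or the edge was closed with $p'>p_e$, which forces $M_0<1/2$. Accuracy therefore gives $\mathbb Eh\le1/2+\eta$ again.

(3) The unconditional mean of $h$ in a probe is $\mu[h]/(2n_p)$. By (2), $\mu[h]\le\mu[1-e^{-y}]/0.15\le\mathrm{OPT}/0.15$. At an accurate pause, the conditional mean of $h$ is at least $1/2-\eta\ge1/3$. The bound follows.

(4) After the last step, no unexamined edge touches $F$, so the estimate equals $h(R)$ exactly. By the observation in part (2), it is below $1/2$. □

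**Proof of Lemma 4.4.** Put $\beta=\Pr[b\ge1]$, so that $|\beta-1/2|\le\epsilon_1$. If $5\epsilon_1+8\epsilon_2\ge1/2$, the right side of the lemma is at most zero. We may therefore assume
$$5\epsilon_1+8\epsilon_2<1/2, \tag{4}$$
which implies $2/5<\beta<3/5$.

*One seed dominates.* For $O'\subseteq O$, let $t$ and $t'$ be the probabilities that $R$ meets $O'$ and $O\setminus O'$, respectively. Harris's inequality gives $\epsilon_2\ge tt'$ and $\beta-t\le(1-t)t'$. Hence
$$\epsilon_2\ge\frac{t(\beta-t)}{1-t}=t-\frac{(1-\beta)\,t}{1-t}. \tag{5}$$
The right side is concave in $t$. At $t=1/5$ it is at least $\frac14(0.3-\epsilon_1)$, and at $t=2/5$ it is at least $\frac23(0.1-\epsilon_1)$. Both values are at least $\frac58(0.1-\epsilon_1)$, which exceeds $\epsilon_2$ by (4). So no subset $O'$ has $t\in[1/5,2/5]$.

Now add the seeds to $O'$ one at a time. The value $t$ rises from 0 to $\beta>2/5$, so some seed $o$ raises it by more than $1/5$. Thus $q:=\Pr[o\in R]>1/5$. Taking $O'=\{o\}$ shows that in fact $q>2/5$. Put $\xi=\beta-q$. By (5),
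$$q\xi\le(1-q)\epsilon_2\le0.6\,\epsilon_2,\qquad\xi\le1.5\,\epsilon_2. \tag{6}$$

*The center is likely to be connected to this seed.* We claim that
$$1-\tau(o,z)\le9(\epsilon_1+\xi). \tag{7}$$
This is trivial if $z=o$. Otherwise, define $\rho$ and $\iota$ as in Lemma 3.2. Since $\mathrm{err}(o)\le\epsilon_1-\eta+\xi$, Lemma 4.3 gives
$$\rho\le\mathrm{err}(o)+\mathrm{err}(z)\le2\,\mathrm{err}(o)+2\eta\le2(\epsilon_1+\xi).$$
We have $\iota\le1-q<3/5$. By (4) and (6), we also have
$$1-\iota\le q+\rho\le\beta+\xi+2\epsilon_1\le\tfrac12+3\epsilon_1+1.5\,\epsilon_2<\tfrac45 .$$
The function $\iota^{2/3}-\iota$ is concave. It exceeds $1/9$ at $1/5$ and at $3/5$, because $(14/45)^3<1/25$ and $(32/45)^3<9/25$. Lemma 3.2 now gives (7).

*Combining the bounds.* Using $q<3/5$, (6) and (7),
$$\begin{aligned}
\Pr[R\cap O=\{o\}]\,\tau(o,z)&\ge q-\epsilon_2-q\,(1-\tau(o,z))\\
&\ge\beta-\xi-\epsilon_2-9q\epsilon_1-9q\xi\\
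&\ge\beta-5.4\,\epsilon_1-7.9\,\epsilon_2 .\qquad\square
\end{aligned}$$

**Proof of Lemma 4.5.** Fix $x$. For a single probe, define
$$Y=\mathbf 1\{b\ge1\}-6\,|\mathbf 1\{b\ge1\}-h|-8\cdot\mathbf 1\{b\ge2\}.$$
Let $Z=\tau(o,z)$ if the probe has a center $z$ and $R\cap O=\{o\}$. Let $Z=0$ otherwise. There are three cases.

- If the probe does not pause, then $h<1/2$, so $Z=0\ge Y$.
- If the pause is accurate, Lemma 4.4 shows that the conditional mean of $Z-Y$ is at least $-6\eta$.
- If the pause is inaccurate, then $Z-Y\ge-1$.

Since $Y=0$ when $R$ is empty, $2n_p\,\mathbb EY=\mu[Y]$. The probability bounds of Lemma 4.3 and $\mathrm{OPT}\ge1$ therefore give
$$2n_p\,\mathbb EZ\ge\mu[Y]-121\eta\,\mathrm{OPT}. \tag{8}$$

*A good matching exists.* Give each $o\in O$ its own slot at its assigned AP. If the cluster of $o$ in $\omega_0$ contains no other node of $O$ and occurs as a label, match that slot to that label. This is a matching. Let $W$ be its weight multiplied by $2n_p/N$.

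A probe with center $z$ and $R\cap O=\{o\}$ is counted by $c(o,\ell)$ for a matched label $\ell$ whenever, in $\omega_0$, the node $o$ is connected to $z$ and to no other node of $O$. Since $\omega_0$ is independent of $(R,z)$, this has probability at least $\tau(o,z)-(1-\pi_o)$. Applying Lemma 3.3, then (8), and then Lemma 4.2, we obtain
$$\mathbb EW\ge2n_p\,\mathbb EZ-\mu[\mathbf 1\{b\ge2\}]\ge(1-121\eta)\,\mathrm{OPT}-40\,\mu[s(b,y)]. \tag{9}$$

*Sampling error.* For a feasible set $S$, let $X_S$ count the probes whose set meets $S$. It is binomial with mean $N\sigma(S)/(2n_p)$, so
$$\mathbb E\,e^{\eta(X_S-\mathbb EX_S)}\le\exp\big(\eta^2N\,\mathrm{OPT}/(2n_p)\big).$$
There are at most $(n_p+1)^{kd}\le n^{kd}$ feasible sets. By Jensen's inequality,
$$\mathbb E\max_S\Big(\frac{2n_p}{N}X_S-\sigma(S)\Big)\le\frac{2n_p\,kd\ln n}{\eta N}+\eta\,\mathrm{OPT}\le3\eta\,\mathrm{OPT}.$$
By construction, $\frac{2n_p}{N}X_{S_2}\ge(1-\eta)W$. Hence
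$$\mathbb E\,\sigma(S_2)\ge(1-\eta)\,\mathbb EW-3\eta\,\mathrm{OPT}.$$
Substitute (9), whose right side is at most $\mathrm{OPT}$, and average over $x$. □

**Proof of Theorem 5.1.** Assume $L\le\mathrm{OPT}$, which fails with probability at most $\delta/3$. Put $\alpha=1-\frac{40}{41e}$. On a symmetric instance, Lemmas 4.1 and 4.5 show that each round satisfies
$$\mathbb E\max\{\sigma(S_1),\sigma(S_2)\}\ge\frac{40\,\mathbb E\sigma(S_1)+\mathbb E\sigma(S_2)}{41}\ge(\alpha-6\eta)\,\mathrm{OPT},$$
because $\Delta$ cancels. The maximum never exceeds $\mathrm{OPT}$, so it is at least $(\alpha-7\eta)\,\mathrm{OPT}$ with probability at least $\eta$. Thus some round reaches this value, except with probability $\delta/3$.

By Chernoff's bound and a union bound, all final estimates are within $\eta\,\mathrm{OPT}$ of the true spreads, except with probability $\delta/3$. The returned set then has spread at least $(\alpha-9\eta)\,\mathrm{OPT}=(\alpha-\epsilon)\,\mathrm{OPT}$.

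On other instances, Lemma 4.2 gives $\Delta\ge0$. The same argument then applies to $S_1$ alone, with $\alpha=1-1/e$. □

**Proof of Theorem 5.2.** We suppress factors polynomial in $1/\epsilon$, $\log n$ and $\log(1/\delta)$. These include $r$ and the number of rounds.

Computing $L$ fits within the stated bound by [21, Theorem 5.5] and [5]. If that computation fails, the remaining expected time grows by at most a factor $O(n)$, because $L\ge1$. Failure has probability at most $\delta/(3n)$. We may therefore assume $L\ge\mathrm{OPT}/16$, so that $N=\tilde O(kd\,n_p/\mathrm{OPT})$.

*Searches.* Building the reference structures takes time $\tilde O(n+m)$. Each RR set or probe examines $O(1+m_p\sigma(\{v^*\})/n_p)$ edges in expectation, at cost $\tilde O(1)$ per edge. The total cost of the searches, including the final evaluation, is $\tilde O(kd\,(n_p+m_p\sigma(\{v^*\})/\mathrm{OPT}))$.

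*Weight updates.* Computing $y$ and updating the weights and the sums $W_u$ takes constant time for each pair $(u,v)\in\mathcal C$ with $v\in R$. A single candidate is a feasible set, so $\Pr[v\in R]\le\mathrm{OPT}/n_p$. The expected total cost is $\tilde O(kd\,|\mathcal C|)$.

*Centers and matching.* By Lemma 4.3, the expected number of pauses is $O(N\cdot\mathrm{OPT}/n_p)=\tilde O(kd)$. Each pause needs $O(rn_p)$ connectivity queries to choose its center, and it creates at most one label. There are at most $|\mathcal C|$ slots. Hence the matching graph has $\tilde O(kd\,|\mathcal C|)$ edges in expectation and can be built in expected time $\tilde O(kd\,(n_p+|\mathcal C|))$. The algorithm of Duan and Pettie [6] finds a $(1-\eta)$-approximate matching in time $O(\eta^{-1}\log\eta^{-1})$ per edge. Summing these costs proves the theorem. □

**Proof of Corollary 5.3.** Assume that the matroid has positive rank, so that $\mathrm{OPT}\ge1$. Take $L=1$, and replace $kd\ln n$ by $n_p$, since there are at most $2^{n_p}$ independent sets.

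In place of Algorithm 1, run projected online gradient ascent [23] on the matroid polytope. Use the gain vectors $e^{-x(R)}\mathbf 1_R$ for independent RR sets $R$. The gain vectors and the diameter of the polytope both have norm at most $\sqrt{n_p}$. After $T$ steps, the regret against $\mathbf 1_O$ is therefore $O(n_p\sqrt T)$. For a suitable $T=O(n_p^4/\eta^2)$, a uniformly random iterate satisfies (3).

Pipage rounding [4] turns this iterate into an independent set whose expected spread is at least
$$\mu\Big[1-\prod_{v\in R}(1-x_v)\Big]\ge\mu[1-e^{-y}].$$
Thus (2) and Lemma 4.1 hold.

In Algorithm 3, replace the matching by a maximum-weight common independent set of two matroids on the pairs $(v,\ell)$, with weights $c(v,\ell)$. The first matroid is the given one, with all pairs sharing a node $v$ treated as parallel copies of $v$. The second allows at most one pair per label. Weighted matroid intersection takes polynomial time, and the pairs used to prove (9) are independent in both matroids. The proofs of Lemma 4.5 and Theorem 5.1 then apply unchanged. □
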